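# Exact Parameter Tuning for Structural Graph Clustering and Its Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph clustering algorithm SCAN has two parameters, $\mu$ and $\varepsilon$. One way to choose them is to search a grid for the clustering of highest modularity. We ask what it costs to find the best of *all* settings. The worst-case bound that follows from earlier work is quadratic in the number of edges $m$.

On unweighted graphs, and with border vertices assigned as in gSkeletonClu, we find the best setting in $\tilde O(m^{9/5})$ work for Jaccard similarity and $\tilde O(m^{20/11})$ work for cosine similarity. For Jaccard similarity, under the combinatorial $k$-clique hypothesis, no combinatorial algorithm improves the exponent $9/5$, however border vertices are assigned. If each border vertex instead joins its most similar core, the optimal exponent under the same conditions is $2$. For both rules and both measures, we find a setting within additive error $\eta$ of the best in $\tilde O(\alpha m+m/\eta^2)$ work with high probability, where $\alpha$ is the arboricity. All of the algorithms have polylogarithmic span.

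## 1 Introduction

Graph clustering divides a network into groups of closely related vertices. SCAN, due to Xu et al. [19], does this by comparing the neighborhoods of adjacent vertices. A vertex is a *core* if at least $\mu$ members of its closed neighborhood have similarity at least $\varepsilon$ with it. Similar adjacent cores share a cluster, and their remaining similar neighbors join as *border* vertices.

The output is sensitive to both parameters. This motivated the index of Wen et al. [17] and its parallel version by Tseng, Dhulipala, and Shun [16], which make it cheap to try one setting. An index does not say which setting to try. In their experiments, Tseng et al. maximize modularity over a grid of 18 values of $\mu$ and 99 values of $\varepsilon$. For one fixed $\mu$, gSkeletonClu [11] examines all values of $\varepsilon$ using a spanning tree. Repeating that approach for every $\mu$ takes $\tilde O(m\Delta)$ work, where the maximum degree $\Delta$ can be $\Theta(m)$.

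This paper studies the *tuning problem*: find the setting $(\mu,\varepsilon)$ of maximum modularity. To our knowledge, its complexity has not been studied. We show that it is governed by two features of SCAN. First, a similarity in an unweighted graph is a function of three integers, and this limits how many values of $\mu$ can behave differently. Second, SCAN allows a border vertex to join any cluster in which it has a similar core neighbor. This choice has no effect on the cost of one clustering, but it changes the conditional complexity of tuning. We consider the *attractor rule* of gSkeletonClu and the *nearest-core rule* from the experiments of Tseng et al. Table 1 summarizes the results.

| Problem | Border rule | Work | Conditional lower bound (Jaccard) |
|---|---|---|---|
| Exact | attractor | $\tilde O(m^{9/5})$ Jaccard, $\tilde O(m^{20/11})$ cosine | $m^{9/5-o(1)}$ combinatorial, $m^{8/5-o(1)}$ general; both hold for every rule |
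| Exact | nearest-core | $\tilde O(m^2)$ | $m^{2-o(1)}$ combinatorial |
| Exact over $\varepsilon\ge\varepsilon_0$ | attractor | $\tilde O(\alpha m/\varepsilon_0)$ Jaccard, $\tilde O(\alpha m/\varepsilon_0^2)$ cosine | |
| Additive error $\eta$ | either | $\tilde O(\alpha m+m/\eta^2)$ | |

**Table 1.** Bounds for tuning on unweighted graphs, including index construction. The combinatorial lower bounds assume the combinatorial $k$-clique hypothesis. The general one assumes the moderate-dimension Orthogonal Vectors hypothesis.

Our contributions, all for unweighted graphs, are the following:

1. We give the first truly subquadratic exact tuning algorithm, using the attractor rule.
2. We estimate the modularity of every setting at once, under either rule. For constant additive error, this costs as much as building the index, up to logarithmic factors.
3. For Jaccard similarity, we prove conditional lower bounds for combinatorial algorithms that match both exact exponents, $9/5$ and $2$. Under Orthogonal Vectors, exact tuning by any algorithm is polynomially harder than the $O(m^{3/2})$ index construction.

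## 2 Preliminaries

### 2.1 Graphs and similarity

Throughout, $G=(V,E)$ is simple, undirected, and unweighted, with $n$ vertices and $m$ edges. Isolated vertices play no role, so we assume there are none. Let $\overline N(v)$ be the closed neighborhood of $v$, and let
$$D_v=|\overline N(v)|,\qquad t_{uv}=|\overline N(u)\cap\overline N(v)|.$$
Then $\sum_v D_v\le4m$. The similarity $\sigma(u,v)$ is either the Jaccard similarity $t_{uv}/(D_u+D_v-t_{uv})$ or the cosine similarity $t_{uv}/\sqrt{D_uD_v}$.

The arboricity $\alpha$ is $O(\sqrt m)$, and $\sum_{uv\in E}\min(D_u,D_v)=O(\alpha m)$ [7]. For $F\subseteq V$, let $e(F)$ be the number of edges inside $F$ and $\operatorname{vol}(F)$ the sum of its degrees. We write $[r]=\{1,\dots,r\}$.

### 2.2 Parallelism

We use the work-span model. The notation $\tilde O$ hides polylogarithmic factors, and resource bounds hold with high probability (w.h.p.). Sorting, prefix sums, maximum spanning forests, subtree sums, and batches of lowest common ancestor (LCA) queries take near-linear work and polylogarithmic span [12].

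The same bounds hold for the *single-linkage dendrogram* of a weighted graph [8]. This is the forest of merges obtained by inserting edges in decreasing order of weight. Two distinct vertices are connected by edges of weight at least $\varepsilon$ exactly when they have an LCA of weight at least $\varepsilon$.

### 2.3 Hardness assumptions

The *combinatorial $k$-clique hypothesis* (see [1]) says that for no $k\ge3$ and $\delta>0$ does a combinatorial algorithm detect a $k$-clique in an $N$-vertex graph in $O(N^{k-\delta})$ time. As usual, "combinatorial" is an informal term that excludes fast matrix multiplication and similar algebraic methods. All algorithms and reductions in this paper are combinatorial.

In *Orthogonal Vectors* (OV), we are given two lists of $N$ subsets of $[d']$ and must decide whether some set in the first list is disjoint from some set in the second. The moderate-dimension OV hypothesis [9, 18] rules out time $N^{2-\delta}\operatorname{poly}(d')$ for every $\delta>0$.

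Several other fine-grained hypotheses, including SETH and the unrestricted $k$-clique hypothesis, were recently refuted by algebraic methods (see [5]). We know of no refutation of the two above. We state our lower bounds as reductions, which are valid regardless.

## 3 Review of SCAN

### 3.1 SCAN definitions

A *setting* is an integer $\mu\ge2$ together with a threshold $\varepsilon\in[0,1]$. A vertex $w\in\overline N(v)$ is *similar* to $v$ if $\sigma(v,w)\ge\varepsilon$.

The *core threshold* $c_\mu(v)$ is the $\mu$-th largest of the values $\sigma(v,w)$ for $w\in\overline N(v)$, or $-\infty$ if $D_v<\mu$. The vertex $v$ is a core if $c_\mu(v)\ge\varepsilon$. The similar edges between cores split the cores into components, one per cluster. A non-core with a similar core neighbor is a border vertex, and it joins the cluster of one such neighbor. All other vertices are unclustered.

The index of Tseng et al. [16] provides all similarities and core thresholds in $O((\alpha+\log n)m)$ work and $O(\log n)$ span w.h.p.

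### 3.2 Border rules and the tuning problem

A *border rule* is any way of choosing a similar core neighbor for each border vertex $v$ in each setting. We single out two rules, with ties broken by vertex ID.

- The **nearest-core rule** chooses the core neighbor $u$ that maximizes $\sigma(u,v)$.
- The **attractor rule** chooses the neighbor $u=a_\mu(v)$ that maximizes $\min(c_\mu(u),\sigma(u,v))$. Call this maximum $b_\mu(v)$. A non-core $v$ is a border vertex exactly when $b_\mu(v)\ge\varepsilon$, and in that case $a_\mu(v)$ is a similar core.

As in [16], we treat unclustered vertices as singletons. The modularity [15] of the resulting partition is
$$Q=\sum_{\text{parts }F}\left(\frac{e(F)}m-\Big(\frac{\operatorname{vol}(F)}{2m}\Big)^2\right).$$
The *tuning problem* asks for the maximum $Q^*$ of $Q$ over all settings, together with a setting that attains it.

## 4 Parallel algorithm

We first handle all thresholds for one value of $\mu$, by a parallel form of the approach of gSkeletonClu. We then show that few values of $\mu$ need to be examined.

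### 4.1 Sweeping the threshold

A *link graph* is a weighted multigraph on a set $U\subseteq V$. At threshold $\varepsilon$ it defines a partition of $V$, whose parts are the components of the links of weight at least $\varepsilon$ and the singletons outside $U$.

**Lemma 4.1.** *Given a link graph with $L$ links and the induced subgraph $G[U]$, we can compute the modularity at every threshold in $\tilde O(|U|+L+e(U))$ work and polylogarithmic span, provided the degrees in $G$ and the sum of their squares are known.*

*Proof.* Build the dendrogram of the link graph. A node that merges parts $F$ and $F'$ changes the modularity by
$$\frac{e(F,F')}m-\frac{\operatorname{vol}(F)\operatorname{vol}(F')}{2m^2},$$
where $e(F,F')$ is the number of edges of $G[U]$ whose endpoints have this node as their LCA. The volumes are subtree sums. Sort the nodes by decreasing weight and take prefix sums, starting from the modularity of the partition into singletons. ∎

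Fix $\mu$ and define the link graph $\mathcal L_\mu$ on $V$ as follows. Each edge $uv$ gives a *core link* of weight $\min(\sigma(u,v),c_\mu(u),c_\mu(v))$. Each vertex $v$ gives an *attractor link* to $a_\mu(v)$ of weight $b_\mu(v)$.

**Lemma 4.2.** *At each threshold $\varepsilon$, the partition defined by $\mathcal L_\mu$ is the SCAN partition for $(\mu,\varepsilon)$ under the attractor rule.*

*Proof.* The core links of weight at least $\varepsilon$ are exactly the similar edges between cores. If the attractor link of a core has weight at least $\varepsilon$, it duplicates one of them. If $v$ is not a core, every link at $v$ other than its own attractor link has weight at most $c_\mu(v)<\varepsilon$. So $v$ is a leaf attached to $a_\mu(v)$ if $b_\mu(v)\ge\varepsilon$, and it is isolated otherwise. ∎

### 4.2 Counting the values of $\mu$

Call $\mu$ *critical* if $c_\mu(u)\ne c_{\mu+1}(u)$ for some vertex $u$. If similarities were arbitrary numbers, a star could have $\Theta(m)$ critical values. Structural similarities are more constrained. Few vertices have large degree, and neighbors of small degree produce few distinct similarities.

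**Lemma 4.3.** *The number of critical values is $O(m^{4/5})$ for Jaccard similarity and $O(m^{9/11})$ for cosine similarity.*

*Proof.* Fix an integer $M$ and a number $1\le s\le M$, and let $R=4m/M$. Fewer than $M$ critical values lie below $M$. A critical value $\mu\ge M$ is caused by a vertex $u$ with $D_u\ge M$, and there are at most $R$ such vertices. The number that $u$ causes is at most the number of distinct values $\sigma(u,w)\le c_M(u)$ with $w\in\overline N(u)$. We count these values.

At most $4m/s$ vertices $w$ have $D_w>s$. For every other $w$, the value is determined by the pair $(t_{uw},D_w)$, so it remains to bound $t_{uw}$. Among the $M$ members of $\overline N(u)$ most similar to $u$, some $w_0$ has $D_{w_0}\le R$, and $c_M(u)\le\sigma(u,w_0)$.

For Jaccard similarity, this gives $c_M(u)\le R/D_u$. Since $D_w\le s\le D_u$, we get $t_{uw}\le(R/D_u)\cdot2D_u=2R$. The number of critical values is therefore at most
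$$M+R\,(2Rs+4m/s).$$
Take $M=\lceil m^{4/5}\rceil$ and $s=m^{2/5}$.

For cosine similarity, $c_M(u)\le\sqrt{R/D_u}$, so $t_{uw}\le\sqrt{Rs}$. The number of critical values is at most $M+R\,(s\sqrt{Rs}+4m/s)$. Take $M=\lceil m^{9/11}\rceil$ and $s=m^{4/11}$. ∎

If $\mu$ is not critical, then $\mathcal L_\mu=\mathcal L_{\mu+1}$. The value $\max_vD_v$ is critical, and every larger $\mu$ gives only singletons. The following algorithm therefore sees every partition.

**Algorithm 1** (exact tuning).

1. Build the index and list the critical values.
2. In parallel, for each critical $\mu$ and for $\mu=n+1$, build $\mathcal L_\mu$ and apply Lemma 4.1.
3. Return the best setting found.

Each value of $\mu$ costs $\tilde O(m)$ work, so Lemma 4.3 gives the following theorem.

**Theorem 4.4.** *On unweighted graphs under the attractor rule, the tuning problem can be solved in $\tilde O(m^{9/5})$ work for Jaccard similarity and $\tilde O(m^{20/11})$ work for cosine similarity, with polylogarithmic span.*

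### 4.3 Thresholds bounded away from zero

Suppose that only thresholds $\varepsilon\ge\varepsilon_0>0$ are of interest. Let $\beta=\varepsilon_0$ for Jaccard similarity and $\beta=\varepsilon_0^2$ for cosine similarity. Then $\sigma(u,v)\ge\varepsilon_0$ implies $D_v\ge\beta D_u$.

It follows that whenever $\min(c_\mu(u),\sigma(u,v))\ge\varepsilon_0$, both $u$ and $v$ lie in $U_\mu=\{w:D_w\ge\beta\mu\}$. We can therefore find all links of weight at least $\varepsilon_0$, and apply Lemma 4.1, using only $G[U_\mu]$ and the index.

After one sort by $\min(D_u,D_v)$, the edges of each $G[U_\mu]$ form a prefix of $E$. An edge $uv$ appears for at most $\min(D_u,D_v)/\beta$ values of $\mu$, and a vertex $v$ for at most $D_v/\beta$ values. Summing over edges and vertices gives the next bound.

**Theorem 4.5.** *On unweighted graphs under the attractor rule, the best setting with $\varepsilon\ge\varepsilon_0$ can be found in $\tilde O(\alpha m/\varepsilon_0)$ work for Jaccard similarity and $\tilde O(\alpha m/\varepsilon_0^2)$ work for cosine similarity, with polylogarithmic span.*

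### 4.4 The nearest-core rule

Under the nearest-core rule, a border vertex may change clusters when a new core appears, so one link graph per $\mu$ does not suffice.

Let $V_\mu=\{v:D_v\ge\mu\}$. For fixed $\mu$, the core thresholds cut $[0,1]$ into at most $|V_\mu|+1$ intervals on which the set of cores is constant. On one interval, link all adjacent cores, and link each non-core to its most similar core neighbor if it has one. Weight each link by its similarity. This link graph defines the SCAN partition throughout the interval. Since $\sum_\mu|V_\mu|\le4m$, there are $O(m)$ intervals in all, and we apply Lemma 4.1 to each.

**Theorem 4.6.** *On unweighted graphs under the nearest-core rule, the tuning problem can be solved for either measure in $\tilde O(m^2)$ work and polylogarithmic span.*

## 5 Approximating modularity

Write $v\sim w$ if $v$ and $w$ lie in the same part. Then
$$Q=\Pr_{vw\in E}[v\sim w]-\Pr_{v,w}[v\sim w],$$
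where the edge is uniform in the first term, and $v$ and $w$ are drawn independently in proportion to degree in the second. This suggests sampling pairs. The difficulty is that a pair must be evaluated at all settings, and there may be far more than $m$ distinct ones.

**Lemma 5.1.** *Fix either rule and either measure. After $\tilde O(\alpha m)$ preprocessing work, for any pair $v,w$ we can describe all settings with $v\sim w$ as $O(m)$ disjoint sets of the form $\{\mu\}\times I$, with $I$ an interval and $\mu\le n+1$. This takes $\tilde O(m)$ work. Both phases have polylogarithmic span.*

*Proof.* For each $\mu$, build the dendrogram of the core links of $G[V_\mu]$. These graphs have total size at most $\sum_vD_v+\sum_{uv\in E}\min(D_u,D_v)=O(\alpha m)$. Two distinct cores share a cluster exactly when they have an LCA of weight at least $\varepsilon$.

The *anchor* of $v$ is $v$ itself if $v$ is a core, and the core chosen by the rule if $v$ is a border vertex. An unclustered vertex has no anchor. The anchor lies in $\Lambda_\mu(v)=\overline N(v)\cap V_\mu$, and
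$$\sum_\mu|\Lambda_\mu(v)|\le\sum_{u\in\overline N(v)}D_u\le4m.\tag{1}$$

For fixed $\mu$, the anchor is a step function of $\varepsilon$ with $O(|\Lambda_\mu(v)|+1)$ pieces.

- Under the attractor rule, it is $v$ for $\varepsilon\le c_\mu(v)$ and $a_\mu(v)$ for $c_\mu(v)<\varepsilon\le b_\mu(v)$.
- Under the nearest-core rule, list $\Lambda_\mu(v)$ as $u_1,u_2,\dots$ in the rule's order of preference, with $v$ first if it is present. Then $u_i$ is the anchor exactly when $\max_{j<i}c_\mu(u_j)<\varepsilon\le\min(c_\mu(u_i),\sigma(u_i,v))$.

Both functions can be computed from $\Lambda_\mu(v)$ by sorting and prefix maxima.

The case $v=w$ is trivial. Otherwise, overlay the step functions of $v$ and $w$. On each piece, $v\sim w$ holds exactly when both anchors exist and share a cluster. This condition defines a subinterval, which one LCA query finds. Inequality (1) bounds the total work and the number of intervals. ∎

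The algorithm samples $k$ edges and $k$ degree-weighted pairs, and it applies Lemma 5.1 to each. It gives the resulting intervals weight $1/k$ for an edge and $-1/k$ for a pair. For each $\mu$, sorting the endpoints and taking prefix sums yields an estimate $\hat Q(\mu,\varepsilon)$ for all $\varepsilon$. The algorithm returns a setting that maximizes $\hat Q$.

**Theorem 5.2.** *Let $\eta\in(0,1)$. On unweighted graphs, for either rule and either measure, the algorithm with $k=\Theta(\eta^{-2}\log m)$ takes $\tilde O(\alpha m+m/\eta^2)$ work and polylogarithmic span. W.h.p., $|\hat Q-Q|\le\eta/2$ at every setting, and so the returned setting has modularity at least $Q^*-\eta$.*

*Proof.* The resource bounds follow from Lemma 5.1. Only $\mu\le n+1$ matters, and $\varepsilon$ is compared only with similarities, so there are $O(m^2)$ distinct partitions. For one partition, Hoeffding's inequality [10] shows that each of the two sample means errs by more than $\eta/4$ with probability at most $2\exp(-k\eta^2/8)$. A union bound finishes the proof. ∎

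## 6 Lower bounds

This section uses Jaccard similarity. One construction yields all of the lower bounds. It has two identical halves, and its modularity is high only when the halves form separate clusters. *Guard* vertices merge the halves at unwanted settings. At the remaining settings, a prescribed set of *switch* vertices are cores, and these determine the clusters of the *payload* vertices, which encode a hard instance.

### 6.1 The construction

Fix integers $r\ge2$, $d\ge1$, and $b\in\{1,r\}$. Let $C$ be a sufficiently large absolute integer constant, and set
$$s=rb,\qquad q=rbs=s^2,\qquad h=Crd,\qquad \ell=Chbs,\qquad \mu_0=100h+2q.$$
Note that $\ell\ge Cq$ and $\ell\ge Cbh$. Number the triples $(p,g,j)\in[r]\times[b]\times[s]$ lexicographically as *times* $i=1,\dots,q$. We call $g$ the *class* of the time.

The input to the construction has two parts.

- There are at most $3rd$ switches. A switch $u$ has a class in $[b]$, a rank $\rho(u)\in[2r]$, and an offset $o_u\in\{0,\dots,r-1\}$. At each time $i$ of its class it has a *level* $\tau_u(i)\in\{i+o_u-1,\,i+o_u\}$.
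- There is a payload graph $H$ with at most $q$ vertices and maximum degree at most $r$. Each payload vertex has a set of *near* switches and a disjoint set of *far* switches.

We add one guard for each class, with level $i-1$ at each time $i$ of that class. We also add one guard with no class, the *sentinel*. Switches and guards are together called *controls*. At the other times $i\in\{0,\dots,q\}$, the level of a control is its most recent level, or $0$ if it has none.

Each half of $G$ is built as follows.

1. Create a clique consisting of a set $K$ of $h$ *centers* and an ordered set $J$ of $12h$ *spacers*. Create an independent set of $\ell$ *ballast* vertices and an ordered clique of $50h$ *helpers*, and join both completely to $K$. Create an independent set $Z_0$ of $\mu_0$ vertices and join it completely to $K\cup J$.
2. For each $(p,j)\in[r]\times[s]$, create a set $Z_{p,j}$ of *ticks*, of size $bs$ if $j=1$ and size $2$ otherwise. Join each of these ticks to $K$ and to the first $2h-p$ spacers.
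3. Create the controls and join each to $K\cup J$. For each time $i=(p,g,j)$ of its class, join control $u$ to $\tau_u(i)-\tau_u(i-1)$ ticks of $Z_{p,j}$. Join each switch $u$ to the first $13h-\rho(u)$ helpers.
4. Create a copy of $H$ and join each payload vertex to its near switches.

We then connect and pad the halves symmetrically.

5. For each guard, form a clique, called a *bridge*, on its two copies and $12h$ new vertices.
6. Join each payload vertex to its far switches in the other half. Join it also to a prefix of the helpers in each half, so that it has exactly $50h$ neighbors in its own half and exactly $14h$ in the other.
7. Join each control to vertices of its own $Z_0$ until its closed neighborhood has exactly $\mu_0$ members that are not ticks.
8. Attach new leaves so that each tick $z\in Z_{p,j}$ has $D_z=4h+j$ and each control $u$ of class $g$ has $D_u=4\ell+gs$. The sentinel receives no leaves.

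These steps are feasible. Consecutive times of one class differ by $1$ when the later time has $j>1$, and by $(b-1)s+1$ when it has $j=1$. The level increase is therefore between $0$ and $2$ in the first case, and between $0$ and $(b-1)s+2\le bs$ in the second. The first level of a control is at most $(b-1)s+r\le bs$. Each half has at most $5rd\le h/2$ controls, so both prefixes in step 6 have length at least $13h$. Before step 7, the closed neighborhood of a control has at most $27h+q$ non-ticks. Before step 8, ticks have $D_z\le4h$ and controls have $D_u\le\mu_0+q+r\le\ell$.

All centers of a half have the same closed neighborhood $B$. It consists of that half's centers, spacers, ballast, helpers, $Z_0$, ticks, and controls. We record three facts.

- **(F1)** There are at most $3q$ ticks per half, so $|B|=\ell+O(h+q)$. Hence $\ell\le|B|$ and $|B|+h+1\le1.1\ell$. Every vertex has $D_v\le5\ell$.
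- **(F2)** Every vertex other than a center, spacer, or control has $D_v\le\mu_0$. In particular, helpers have $D_v\le52h+2q$, payload vertices have $D_v=64h+1$, and ticks have $D_v\le4h+s$.
- **(F3)** There are $2h\ell$ center–ballast edges and $O(rd\ell+hq+bh^2)=O(h\ell/C)$ other edges. So at least $0.9m$ edges are center–ballast edges, and $m=\Theta(d^2rq)$.

The graph can be built in $O(m)$ time.

### 6.2 Similarities

Let $\lambda(u,v)=(D_u+D_v)/t_{uv}$ and $\theta=1+1/\varepsilon$, with $\theta=\infty$ if $\varepsilon=0$. An edge is similar exactly when $\lambda\le\theta$. Define
$$\theta_0=\frac{|B|+h+1}{h+1},\qquad \theta_i=\frac{4\ell+gs+4h+j}{3h+2-p}\quad\text{for }i=(p,g,j).$$

**Lemma 6.1.** *We have $\theta_0<\theta_1<\dots<\theta_q<\ell$. Moreover:*

1. *Center–ballast edges have $\lambda=\theta_0$.*
2. *The control–tick edges created for time $i$ have $\lambda=\theta_i$.*
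3. *The edges from a control of class $g$ to its leaves have $\lambda=(4\ell+gs+2)/2>\ell$.*
4. *All other edges at a center or a control have $\lambda\le\theta_0$.*

*Proof.* By (F1), $\theta_0\le1.1\ell/(h+1)<4\ell/(3h+1)\le\theta_1$. For fixed $p$, the numerator of $\theta_i$ increases with $i$. When $p$ increases, the fraction changes from $\nu/t$ to $\nu'/(t-1)$, where $\nu-\nu'<bs$, $t\le4h$, and $\nu>4\ell$. This is an increase because $(\nu-\nu')t<4hbs<\nu$. Finally, $\theta_q\le6\ell/(2h)<\ell$.

The closed neighborhood of a ballast vertex has size $h+1$ and lies in $B$, which gives (1). The closed neighborhoods of a control and an adjacent tick of $Z_{p,j}$ share exactly the two vertices themselves, $K$, and $2h-p$ spacers. This gives (2). An edge to a leaf has $t_{uv}=2$, which gives (3).

For (4), a center and a tick $z$ have $t_{uv}\ge3h-r\ge2(h+1)$ and $D_z\le|B|$, so $\lambda\le|B|/(h+1)\le\theta_0$. For each remaining edge, both closed neighborhoods contain $K\cup J$, or the first $12h$ helpers of one half, or a bridge. Thus $t_{uv}\ge12h$, and (F1) gives $\lambda\le10\ell/(12h)\le\ell/(h+1)\le\theta_0$. ∎

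Suppose that $\theta\ge\theta_0$, and let $i\ge0$ be the largest index with $\theta_i\le\theta$. By the lemma, each center is similar to all of $B$, and
$$\text{control }u\text{ is similar to exactly }\mu_0+\tau_u(i)\text{ vertices other than leaves.}\tag{2}$$

Applying (2) to the guards at $\theta=\theta_i$ shows that $\mu_0+i-1$ is critical for every $i\in[q]$. With $b=r$ and $d=1$, this gives $q=\Theta(m^{4/5})$ critical values. So the Jaccard bound in Lemma 4.3 is tight, unconditionally.

### 6.3 The settings of high modularity

Swapping the halves is an automorphism of $G$, so the two copies of a control are both cores or both non-cores. A switch is *on* if its copies are cores. Call a setting *balanced* if $\theta\ge\theta_0$, $\mu\le|B|$, and no guard is a core. Let $\mathrm{On}(i,y)$ be the set of switches $u$ with $\tau_u(i)\ge y$.

**Lemma 6.2.** *The following hold under every border rule.*

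1. *A balanced setting has exactly two clusters, each containing the set $B$ of one half. Every other clustered vertex is a payload vertex. A payload vertex is not a core, and its similar core neighbors are exactly its adjacent switches that are on.*
2. *In a balanced setting, the set of switches that are on is empty or equals $\mathrm{On}(i,y)$ for some $i\in[q]$ and $y\ge i$. Every $\mathrm{On}(i,y)$ with $i\in[q]$ and $i\le y<i+r$ arises in a balanced setting.*
3. *Every setting of maximum modularity is balanced.*

*Proof.* (1) The sentinel is not a core, so $\mu>\mu_0$ by equation (2). By (F2), the cores are the centers and possibly some spacers and switches.

No control is similar to one of its leaves. Otherwise, by Lemma 6.1, the guard of the same class would be similar to its whole closed neighborhood. That neighborhood has more than $4\ell>\mu$ members, so the guard would be a core.

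All of $B$ is similar to the centers of its half, and no vertex of $B$ has a core neighbor in the other half. The only neighbors of cores outside the two sets $B$ are payload vertices and leaves of switches. Switch–payload edges are similar by Lemma 6.1. This proves (1).

(2) Let $i$ be as in equation (2), and let $y=\mu-\mu_0\ge1$. The switches that are on form $\mathrm{On}(i,y)$, which is empty if $i=0$. If $i\ge1$, some guard has level $i-1$ and is not a core, so $y\ge i$.

Conversely, take $\theta=\theta_i$ and $\mu=\mu_0+y$ with $i\le y<i+r$. Then $\mu\le\ell\le|B|$, no control is similar to a leaf, and all guards have level at most $i-1$. The setting is therefore balanced.

(3) If $\theta<\theta_0$ or $\mu>|B|$, then all ballast is unclustered, and $Q\le0.1$ by (F3).

In any other unbalanced setting, the centers and both copies of some guard are cores. The centers and ballast of both halves then lie in one cluster, which has volume at least $1.8m$. Hence $Q\le1-0.9^2=0.19$.

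In a balanced setting, at least $0.9m$ edges lie inside clusters. Every part misses the centers and ballast of at least one half, so it has volume at most $1.1m$. Hence $\sum_F(\operatorname{vol}(F)/2m)^2\le0.55$ and $Q\ge0.35$. ∎

We will need the exact modularity of the following partitions. Fix $X\subseteq V(H)$ and let $x=|X|$. In each half, let $B\cup(V(H)\setminus X)$ be a cluster, and leave all other vertices as singletons.

Let $E_0$ and $V_0$ be the number of internal edges and the volume of $B\cup V(H)$ in one half. By symmetry, $V_0\le m$. By step 6, each cluster has $E_0-50hx+e(X)$ internal edges and volume $V_0-64hx$. The modularity is therefore
$$\Phi(x)+\frac{2e(X)}m,\qquad\text{where}\quad\Phi(x)=\kappa-\frac{100hx}m-\frac{(V_0-64hx)^2+x(64h)^2}{2m^2}.\tag{3}$$
Here $\kappa$ is independent of $X$ and can be computed in $O(m)$ time. For every $x\ge1$,
$$\Phi(x-1)-\Phi(x)=\frac{100h}m-\frac{64h(V_0-64hx)}{m^2}\ge\frac{36h}m.\tag{4}$$

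### 6.4 Encoding set queries

Suppose that each payload vertex $v$ has a set $T_v\subseteq[d]$ of *coordinates*. A *query* is a set $S\subseteq[d]$, and it selects $X(S)=\{v:T_v\cap S=\emptyset\}$.

**Lemma 6.3.** *Let $H$ have at most $r^4$ vertices and maximum degree at most $r$, and let $r^4$ queries be given. We can build a graph with $m=\Theta(d^2r^5)$ edges such that, under every border rule,*
$$Q^*=\max_S\Big(\Phi(|X(S)|)+2e(X(S))/m\Big).$$

*Proof.* Take $b=r$, so that $q=r^4$, and call the queries $S_1,\dots,S_q$. For each $g\in[r]$ and $c\in[d]$, create a switch $(g,c)$ of class $g$, rank $1$, and offset $0$. At a time $i$ of its class, its level is $i$ if $c\in S_i$ and $i-1$ otherwise. The near switches of $v$ are all $(g,c)$ with $c\in T_v$. There are no far switches, so the border rule has no choice of cluster in a balanced setting.

If time $i$ has class $g$, then $\mathrm{On}(i,i)=\{(g,c):c\in S_i\}$, and $\mathrm{On}(i,y)$ is empty for $y>i$. By Lemma 6.2, the balanced settings give the partitions in (3) with $X=X(S_i)$ for all $i$, and possibly the one with $X=V(H)$.

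Removing a vertex from $X$ raises $\Phi$ by at least $36h/m$ and lowers $2e(X)/m$ by at most $2r/m$. So $X=V(H)$ is no better than any $X(S_i)$. ∎

The nearest-core rule lets us place $r$ queries at each time. At the setting for one query, the switches of all later queries at that time are also on, but the ranks make the payload ignore them.

**Lemma 6.4.** *Let $H$ be bipartite with exactly $r^2$ vertices and maximum degree at most $r$, and suppose that $T_v\cap T_w=\emptyset$ for every edge $vw$. Let $r^3$ queries be given, each selecting the same number $x\le r^2/3$ of vertices. We can build a graph with $m=\Theta(d^2r^3)$ edges, and compute a number $\Psi$ in $O(m)$ time, such that under the nearest-core rule,*
$$Q^*=\Psi+4\max_Se(X(S))/m.$$

*Proof.* Take $b=1$, so that $q=r^2$. Call the queries $S_{i,o}$ for $i\in[q]$ and $0\le o<r$. Introduce two symbols $*_1$ and $*_2$, one for each side of $H$.

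For each $o$ and each $c\in[d]\cup\{*_1,*_2\}$, create a switch $(o,c)$ with offset $o$. Its level at time $i$ is $i+o$ if $c\in S_{i,o}\cup\{*_1,*_2\}$, and $i+o-1$ otherwise. Its rank is $2o+1$ if $c\in[d]$, and $2o+2$ otherwise. The near switches of $v$ are all $(o,c)$ with $c\in T_v$. Its far switches are all those that carry the symbol of its side.

Adjacent payload vertices share no switch. So a payload vertex $v$ and an adjacent switch $u$ have $t_{uv}=13h-\rho(u)+2$. All switches have the same degree. Hence $v$ follows an adjacent switch of least rank among those that are on.

The set $\mathrm{On}(i,i+o)$ consists of the switches $(o,c)$ with $c\in S_{i,o}\cup\{*_1,*_2\}$ and all switches of larger offset. Thus $v$ joins the cluster of the other half if $v\in X=X(S_{i,o})$, and it joins the cluster of its own half otherwise. Each cluster trades its own copy of $X$ for the other copy. It therefore has volume $V_0$ and $E_0-50hx+14hx+2e(X)$ internal edges. The modularity is $\Psi+4e(X)/m$, where
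$$\Psi=\Phi(0)-72hx/m\ge\Phi(0)-24hq/m.$$

Since $\mathrm{On}(i,y)$ is empty for $y\ge i+r$, in every other balanced setting no switch is on. By (3) and (4), the modularity is then at most $\Phi(0)-36hq/m+rq/m<\Psi$. ∎

### 6.5 Reductions

**Theorem 6.5.** *Fix $0<\delta\le1/10$, and consider tuning on unweighted graphs with Jaccard similarity. Suppose that either*

1. *for some border rule, tuning takes $O(m^{9/5-\delta})$ time, or*
2. *for the nearest-core rule, tuning takes $O(m^{2-\delta})$ time.*

*Then, by a combinatorial reduction, $k$-cliques in $N$-vertex graphs can be detected in $O(N^{(1-\delta/4)k})$ time for every fixed $k\ge16/\delta$ that is divisible by $18$.*

*Proof.* Let $\Gamma$ be the input graph. Set $(f,f')=(4,4)$ in case 1 and $(f,f')=(2,3)$ in case 2. Let $a=k/(f+f'+1)$ and $r=3N^a$. We split a $k$-clique into smaller cliques, in the manner of Nešetřil and Poljak [13].

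*Payload.* Consider all pairs $(Y_0,Y)$ of disjoint vertex sets with $|Y_0|=(f-1)a$ and $|Y|=a$ whose union is a clique. The graph $H$ has a left and a right copy of each pair. Join left $(Y_0,Y)$ to right $(Y_0,Y')$ if $Y\cup Y'$ is a clique of size $2a$. The degrees of $H$ are at most $N^a\le r$. The coordinates are a left and a right copy of $V(\Gamma)$, and $T_v$ is the copy of $Y_0\cup Y$ on the side of $v$. Adjacent payload vertices thus have disjoint sets.

*Queries.* For each clique $W$ of size $f'a$, let $S_W$ contain both copies of every vertex that is not adjacent to all of $W$. This includes the vertices of $W$ itself. Then $X(S_W)$ spans an edge of $H$ exactly when $W$ extends to a clique of size $f'a+(f-1)a+2a=k$. If there is no such $W$, we answer no. Otherwise we repeat queries until there are $r^{f'}$ of them.

*Equalizing.* Let $x=2N^{fa}$, which is at least the number of payload vertices so far. Compute all values $|X(S_W)|$ by brute force in $O(N^{(f+f')a})$ time. For each $j=0,\dots,\lfloor\log_2x\rfloor$, add a new coordinate and $2^j$ isolated payload vertices that have only this coordinate. Put the coordinate in $S_W$ unless bit $j$ of $x-|X(S_W)|$ is one. Now every query selects exactly $x$ vertices, and $H$ has at most $3x\le r^f$ vertices. Pad $H$ to exactly $r^f$ vertices with isolated vertices that have one further coordinate, which we put in every query. In total there are $d=O(N)$ coordinates.

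Apply Lemma 6.3 in case 1 and Lemma 6.4 in case 2. Then $\Gamma$ has a $k$-clique exactly when $Q^*>\Phi(x)$ in case 1, or $Q^*>\Psi$ in case 2.

The graph has $m=O(N^{(f+1)a+2})$ edges. The ratio $\gamma=k/((f+1)a)$ is $9/5$ in case 1 and $2$ in case 2. Since $\gamma\le2$, tuning takes time
$$O(m^{\gamma-\delta})=O(N^{k+4-\delta k/2})=O(N^{(1-\delta/4)k}).$$
The rest of the reduction takes $O(N^{k-a}+m)$ time. This is within the same bound because $a\ge k/9$. ∎

Under the combinatorial $k$-clique hypothesis, the Jaccard exponents in Theorems 4.4 and 4.6 are therefore optimal for combinatorial algorithms. The last reduction applies to all algorithms.

**Theorem 6.6.** *Fix $0<\delta\le1/10$. If, for some border rule, tuning on unweighted graphs with Jaccard similarity takes $O(m^{8/5-\delta})$ time, then OV can be solved in $N^{2-5\delta/4}\operatorname{poly}(d')$ time.*

*Proof.* Let the lists be $U_1,\dots,U_N$ and $W_1,\dots,W_N$. Use two coordinates $c^+$ and $c^-$ for each $c\in[d']$, and let
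$$S_i=\{c^+:c\in U_i\}\cup\{c^-:c\notin U_i\}.$$
The payload graph has no edges. It has a vertex $(j,c)$ for each $j\in[N]$ and $c\in W_j$, with
$$T_{(j,c)}=\{c^-\}\cup\{z^+:z\in W_j,\ z<c\}.$$
Then $(j,c)\in X(S_i)$ exactly when $c$ is the least element of $U_i\cap W_j$. So $|X(S_i)|$ is the number of sets $W_j$ that meet $U_i$.

Apply Lemma 6.3 with $r=\max(2,\lceil(Nd')^{1/4}\rceil)$, repeating queries as needed. By (4), $\Phi$ is strictly decreasing, so a disjoint pair exists exactly when $Q^*>\Phi(N)$. The graph has $N^{5/4}\operatorname{poly}(d')$ edges, which gives the stated time. ∎

## 7 Related Work

The closest earlier work is gSkeletonClu by Huang et al. [11], which selects $\varepsilon$ automatically for a given $\mu$. The attractor rule and the spanning tree behind Lemma 4.2 are, in essence, theirs. SCOT [3] also covers all $\varepsilon$ for one $\mu$. The link weights are the similarity analogues of reachability in OPTICS [2] and mutual reachability in HDBSCAN [6]. Neto et al. [14] share work among density hierarchies for several values of $\mu$ on metric data. We know of no earlier analogue of Lemma 4.3 and no earlier lower bound for tuning.

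The indices of Wen et al. [17] and Tseng et al. [16], and the dynamic structure of Zhao et al. [20], answer queries for any setting that the user supplies. Our question comes from the grid search in the experiments of Tseng et al., and we adopt their treatment of unclustered vertices. They use sampling to approximate similarities, whereas Section 5 keeps the similarities exact and samples the objective.

Maximizing modularity over all partitions of a graph is NP-hard [4]. Tuning maximizes it only over the polynomially many partitions that SCAN produces under a fixed border rule.

## 8 Conclusion

On unweighted graphs, the best SCAN setting under the attractor rule can be found in subquadratic work and polylogarithmic span. For Jaccard similarity and combinatorial algorithms, the combinatorial $k$-clique hypothesis fixes the exponent at $9/5$ for this rule and at $2$ for the nearest-core rule. Allowing a constant additive error reduces the cost under either rule to that of index construction, up to logarithmic factors.

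Several questions remain. We prove no lower bound for cosine similarity and do not claim that $20/11$ is optimal. For algorithms that may use fast matrix multiplication, our Jaccard bounds for the attractor rule leave a gap between $8/5$ and $9/5$. Finally, we have not implemented the algorithms, and it would be useful to compare Theorems 4.5 and 5.2 with grid search on real networks.

## References

[1] A. Abboud, A. Backurs, and V. Vassilevska Williams. If the current clique algorithms are optimal, so is Valiant's parser. FOCS 2015.

[2] M. Ankerst, M. Breunig, H.-P. Kriegel, and J. Sander. OPTICS: Ordering points to identify the clustering structure. SIGMOD 1999.

[3] D. Bortner and J. Han. Progressive clustering of networks using structure-connected order of traversal. ICDE 2010.

[4] U. Brandes et al. On modularity clustering. IEEE TKDE, 2008.

[5] K. Bringmann and E. Gorbachev. Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091, 2026.

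[6] R. Campello, D. Moulavi, and J. Sander. Density-based clustering based on hierarchical density estimates. PAKDD 2013.

[7] N. Chiba and T. Nishizeki. Arboricity and subgraph listing algorithms. SIAM J. Comput., 1985.

[8] L. Dhulipala, X. Dong, K. N. Gowda, and Y. Gu. Optimal parallel algorithms for dendrogram computation and single-linkage clustering. arXiv:2404.19019, 2024.

[9] J. Gao, R. Impagliazzo, A. Kolokolova, and R. Williams. Completeness for first-order properties on sparse structures with algorithmic applications. SODA 2017.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[11] J. Huang, H. Sun, Q. Song, H. Deng, and J. Han. Revealing density-based clustering structure from the core-connected tree of a network. IEEE TKDE, 2013.

[12] J. JáJá. *An Introduction to Parallel Algorithms*. Addison-Wesley, 1992.

[13] J. Nešetřil and S. Poljak. On the complexity of the subgraph problem. Comment. Math. Univ. Carolinae, 1985.

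[14] A. C. A. Neto, J. Sander, R. Campello, and M. Nascimento. Efficient computation of multiple density-based clustering hierarchies. ICDM 2017.

[15] M. Newman and M. Girvan. Finding and evaluating community structure in networks. Phys. Rev. E, 2004.

[16] T. Tseng, L. Dhulipala, and J. Shun. Parallel index-based structural graph clustering and its approximation. SIGMOD 2021. arXiv:2012.11188.

[17] D. Wen, L. Qin, Y. Zhang, L. Chang, and X. Lin. Efficient structural graph clustering: An index-based approach. PVLDB, 2017.

[18] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. Theor. Comput. Sci., 2005.

[19] X. Xu, N. Yuruk, Z. Feng, and T. Schweiger. SCAN: A structural clustering algorithm for networks. KDD 2007.

[20] Z. Zhao, J. Gan, B. Ruan, Z. Bao, J. Qi, and S. Wang. Dynamic structural clustering unleashed: Flexible similarities, versatile updates and for all parameters. arXiv:2411.13817, 2024.
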